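# Asymmetric Proximal Decomposition without Correction for Separable Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable separable monotone variational inequalities with linear coupling constraints. The asymmetric proximal decomposition method (AsPDM) follows each round of parallel subproblems and each multiplier update by a centralized correction. We ask for which operators, with fixed parameters, this correction can be omitted. Let $\rho$ be the squared norm of the coupling matrix, scaled by the proximal parameters. Suppose that the operators are $C^1$ and that the numerical ranges of their Jacobians lie in a sector of half-angle $\psi<\pi/2$. If $\rho\le c\cos^2\psi$, where $c$ is an absolute constant, then the uncorrected iterates are bounded and their averages converge to a solution with an $O(1/K)$ gap. Conversely, for every $C^1$ monotone operator on $\mathbb R^n$ whose least such angle is $\psi$, every bound on $\rho$ above $4\cos^2\psi$ admits a coupling with an unstable solution. We also find exact thresholds for $\rho$: $1$ for 3-cyclically monotone operators, $2$ for 4-cyclically monotone operators, and $1/\sigma$ for $\sigma$-angle-bounded operators when $1/\sigma=4\sin^2(\pi/2L)$ with an integer $L\ge3$. No potential, strong monotonicity or bounded domain is required. The convergence results also cover the version that uses only function values, provided that the operators are cocoercive and the proximal parameters are large enough.

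## 1. Introduction

The model of this paper is the separable variational inequality (VI): find $x^*\in\Omega$ such that

$$\sum_{i=1}^N (x_i-x_i^*)^Tf_i(x_i^*)\ge0\quad\forall x\in\Omega,\tag{1.1}$$

where

$$\Omega=\Big\{x\ \Big|\ \sum_{i=1}^NA_ix_i\ge b\ \Big(\text{or }\sum_{i=1}^NA_ix_i=b\Big),\ x_i\in\mathcal X_i\Big\}.$$

The sets $\mathcal X_i\subset\mathbb R^{n_i}$ are closed and convex, and the maps $f_i$ are monotone. When each $f_i$ is a gradient, (1.1) is a separable convex program. Our subject is the general case, which arises in equilibrium problems with nonsymmetric interactions.

Fu, Wang, Wang and Zhai [1] solve (1.1) by AsPDM. The $N$ blocks first take proximal steps in parallel, with parameters $\beta_i$. A central authority then updates the multiplier with step $1/\mu$. Together these operations form a proximal point step with a nonsymmetric matrix. The result serves only as a predictor: the authority computes a step length from the data of all blocks and uses it to correct every variable. The reason, given in [1, Remark 2.5], is that accepting the predictor may destroy convergence.

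Without the correction, each block keeps its own variable and exchanges only its resource usage and the prices. This is the Arrow–Hurwicz iteration [2]. With constant steps it converges under strong convexity [3], but it can cycle on linear programs [3, 4]. Cycling leaves open whether the averages converge. They do for unconstrained bilinear games, where a quadratic energy is conserved [5]. For constrained bilinear games, an $O(K^{-2/3})$ bound was obtained for a mirror variant with a step depending on the horizon [6]. Recently Nan, Iyengar, Kroer and Das Gupta [7] proved a global $O(1/K)$ ergodic rate for matrix games. In all these works the block operators have a potential. We know of no corresponding result for nongradient operators without strong monotonicity.

We show that the need for a correction is governed by the angle of the operators and by the *coupling number*

$$\rho=\frac1\mu\Big\|\sum_{i=1}^N\beta_i^{-1}A_iA_i^T\Big\|.\tag{1.2}$$

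In the table below, "convergence" means that, for every solvable problem, the iterates are bounded and their averages converge to a solution with an $O(1/K)$ gap. The last column gives the value above which no bound on $\rho$ excludes instability.

| Block operators | Convergence for | Failure above |
|---|---|---|
| $C^1$, of angle $\psi<\pi/2$ | $\rho\le c\cos^2\psi$ | $4\cos^2\psi$ |
| $\sigma$-angle-bounded, $\sigma\ge1$ | $\rho<(\sqrt\sigma+1/\pi)^{-2}$ | $1/\sigma$ |
| the same, with $1/\sigma=4\sin^2(\pi/2L)$, $L=3,4,\dots$ | $\rho<1/\sigma$ | $1/\sigma$ |
| 3-cyclically monotone | $\rho<1$ | $1$ |
| 4-cyclically monotone | $\rho<2$ | $2$ |
| all monotone operators | no positive range | $0$ |

The first row holds for each individual operator on $\mathbb R^n$, and not only in the worst case. It therefore characterizes the $C^1$ monotone operators for which weak coupling makes the correction unnecessary (Corollary 4.2).

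The proof pairs the iteration with a weighted sum of past and future iterates. Such multipliers come from the absolute stability theory of O'Shea, Zames and Falb [8, 9] and have been applied to algorithms in [10]. The full family of them is available only for gradients [11]. Moreover, the linear part of our iteration conserves energy, so the multiplier must have an exactly prescribed phase on a whole band of frequencies. We construct such multipliers from inequalities involving only three or four points of the graph.

## 2. The Decomposition Method without Correction

### 2.1. Structured VI

Let $A=(A_1,\dots,A_N)$ and $f=(f_1,\dots,f_N)$. Let $\Lambda=\mathbb R^m_+$ (or $\mathbb R^m$) and $\mathcal W=\prod_i\mathcal X_i\times\Lambda$. We seek $w^*=(x^*,\lambda^*)\in\mathcal W$ with

$$(w-w^*)^TQ(w^*)\ge0\quad\forall w\in\mathcal W,\qquad Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\ Ax-b\end{pmatrix}.\tag{2.1}$$

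The solution set is denoted by $\mathcal W^*$.

**Assumption A.** Each $f_i$ is continuous and monotone on $\mathcal X_i$, and $\mathcal W^*\neq\emptyset$.

### 2.2. Preliminaries

For three points $(x_a,y_a)$, $a=1,2,3$, of a monotone graph, put

$$D_{ab}=(y_a-y_b)^T(x_a-x_b),\qquad \Gamma=(y_1-y_3)^T(x_2-x_3)-(y_2-y_3)^T(x_1-x_3).$$

**Definition 2.1.** (i) A monotone graph satisfies the *three-point condition* with constant $\kappa$ if all triples satisfy

$$|\Gamma|\le\kappa(D_{12}+D_{23}+D_{13}).\tag{2.2}$$

(ii) It is *$\sigma$-angle-bounded* [12, 13] if all triples satisfy

$$(y_1-y_2)^T(x_2-x_3)\le\sigma D_{13}.\tag{2.3}$$

(iii) It is *$p$-cyclically monotone* if $\sum_{a=1}^py_a^T(x_a-x_{a+1})\ge0$ for any $p$ of its points, where $x_{p+1}=x_1$.

(iv) The *angle* $\psi(f)$ of a $C^1$ monotone map is the least $\psi\in[0,\pi/2]$ with the following property: for every $x$ in the domain and every complex vector $v$, the number $v^*f'(x)v$ lies in the closed sector $|\arg\zeta|\le\psi$. On a domain with empty interior, a bound on the angle means that this property holds for a $C^1$ extension to a neighbourhood.

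Conditions (i)–(iii) are preserved by translations of the graph, by sums and by products of operators. Subdifferentials of convex functions, including normal cone operators, are $p$-cyclically monotone for every $p$.

**Lemma 2.2.** (1) *A 4-cyclically monotone graph is 3-cyclically monotone, and the latter property is equivalent to 1-angle-boundedness.*

(2) *For $\sigma\ge1$, condition (2.3) implies (2.2) with $\kappa=2\sigma-1$.*

(3) *A map that is $\alpha$-strongly monotone and $\ell$-Lipschitz is $\ell^2/(4\alpha^2)$-angle-bounded.*

*Proof.* Let $\Sigma=\sum_{a=1}^3y_a^T(x_a-x_{a+1})$, with $x_4=x_1$. Direct expansion gives

$$(y_1-y_2)^T(x_2-x_3)=D_{13}-\Sigma,\qquad 2\Sigma=D_{12}+D_{23}+D_{13}-\Gamma.$$

Hence (2.3) is equivalent to

$$\Sigma+(\sigma-1)D_{13}\ge0.\tag{2.4}$$

This proves (1), since a cycle may repeat a point. It also proves (2), since exchanging the first two points changes the sign of $\Gamma$. In (3), the left side of (2.3) equals

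$$(y_1-y_3)^T(x_2-x_3)-D_{23}\le\ell\|x_1-x_3\|\|x_2-x_3\|-\alpha\|x_2-x_3\|^2\le\frac{\ell^2}{4\alpha^2}D_{13}.\qquad\square$$

The next lemma turns a bound on the Jacobians into a condition on three points.

**Lemma 2.3.** *A $C^1$ monotone map of angle at most $\psi<\pi/2$ on a convex set satisfies (2.2) with $\kappa=C_0/\cos\psi$, where $C_0\ge1$ is an absolute constant.*

*Proof.* Put $D=D_{12}+D_{23}+D_{13}$ and $V=(x_1-x_3,\ x_2-x_3)$. On the triangle in $\mathbb R^2$ with vertices $e_1$, $e_2$ and $e_3=0$, define

$$\tilde f(t)=V^T\big(f(x_3+Vt)-y_3\big).$$

Let $B$ be the $2\times2$ matrix with $Be_a=\tilde f(e_a)$. Then $\Gamma=B_{21}-B_{12}$ and $D_{ab}=(e_a-e_b)^TB(e_a-e_b)$. In particular, the symmetric part of $B$ is $O(D)$. All implied constants in this proof are absolute.

Let $\Delta$ be the set of points whose barycentric coordinates $t_1,t_2,t_3$ are at least $1/6$. For $t\in\Delta$, monotonicity gives

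$$d_a:=(\tilde f(t)-Be_a)^T(t-e_a)\ge0.$$

Since $\sum_at_a(t-e_a)=0$, we have

$$\sum_at_ad_a=\sum_at_a(t-e_a)^TB(t-e_a)=O(D).$$

Thus each $d_a$ is $O(D)$, and so is $(\tilde f(t)-Bt)^T(t-e_a)$. Subtracting the case $a=3$ from the cases $a=1,2$ shows that $\tilde f(t)-Bt=O(D)$ on $\Delta$.

By the divergence theorem, the mean $J$ of $\tilde f'$ over $\Delta$ satisfies $J-B=O(D)$. The angle bound, applied to the complex vector $V(e_1+\mathrm ie_2)$ and averaged, gives

$$|J_{21}-J_{12}|\le\tan\psi\,(J_{11}+J_{22}).$$

Therefore $|\Gamma|=O((1+\tan\psi)D)$. $\square$

### 2.3. The Exact Method

Fix $\beta_i>0$, $\mu>0$ and $w^0\in\mathcal W$. Iteration $k\ge1$ has two phases.

*Phase I.* In parallel, each block finds the unique $x_i^k\in\mathcal X_i$ such that

$$(x_i-x_i^k)^T\big\{f_i(x_i^k)+\beta_i(x_i^k-x_i^{k-1})-A_i^T\lambda^{k-1}\big\}\ge0\quad\forall x_i\in\mathcal X_i.\tag{2.5}$$

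*Phase II.* The multiplier is updated by

$$\lambda^k=P_\Lambda\big[\lambda^{k-1}-\mu^{-1}(Ax^k-b)\big].\tag{2.6}$$

The new iterate is $w^k=(x^k,\lambda^k)$. The output after $K$ iterations is $\bar w^K=\frac1K\sum_{k=1}^Kw^k$.

### 2.4. The Inexact Method

As in [1], Phase I may be replaced by a step that uses one value of $f_i$:

$$x_i^k=P_{\mathcal X_i}\big[x_i^{k-1}-\beta_i^{-1}(f_i(x_i^{k-1})-A_i^T\lambda^{k-1})\big].\tag{2.7}$$

For this version we assume cocoercivity on $\mathcal X_i$:

$$\|f_i(x)-f_i(x')\|^2\le\ell_i\,(x-x')^T(f_i(x)-f_i(x')).\tag{2.8}$$

*Remark 2.4.* Write $\|w\|_H^2=\sum_i\beta_i\|x_i\|^2+\mu\|\lambda\|^2$. Passing to the variables $\sqrt{\beta_i}x_i$ and $\sqrt\mu\lambda$ preserves the conditions of Definition 2.1. It turns $\|\cdot\|_H$ into the Euclidean norm and $\ell_i$ into $\ell_i/\beta_i$. In the proofs of Section 3 we therefore assume that $\beta_i=\mu=1$ and $\|A\|^2=\rho$.

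*Remark 2.5.* Put $F(w)=(f(x),0)$, and let

$$G=\begin{pmatrix}I&A^T\\0&I\end{pmatrix}$$

be the normalized asymmetric matrix of [1]. Set $\delta=0$ for the exact method and $\delta=1$ for the inexact one. Both methods read

$$G^Tw^k-Gw^{k-1}+n^k+F(w^{k-\delta})=(0,b),\qquad n^k\in N_{\mathcal W}(w^k),$$

where $N_{\mathcal W}$ is the normal cone. Choose a *reference pair* $p\in\mathcal W$, $q\in N_{\mathcal W}(p)$, and put

$$u^k=w^k-p,\qquad \nu^k=n^k-q,\qquad \varphi^k=F(w^k)-F(p),\qquad r=Q(p)+q.$$

Then

$$G^Tu^k-Gu^{k-1}+\nu^k+\varphi^{k-\delta}=-r\qquad(k\ge1).\tag{2.9}$$

If $p\in\mathcal W^*$, we may take $q=-Q(p)$, so that $r=0$.

## 3. Convergence of the Uncorrected Method

For an integer $L\ge3$, put $\sigma_L=1/(4\sin^2(\pi/2L))$. In particular $\sigma_3=1$. Let $c_0$ be the absolute constant of Lemma 3.2 below.

**Assumption B.** One of the following holds.

(a) All $f_i$ satisfy (2.2) with a constant $\kappa\ge1$, and $\rho\le c_0/\kappa^2$.

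(b) All $f_i$ are $\sigma_L$-angle-bounded for an integer $L\ge3$, and $\rho<1/\sigma_L$.

(c) All $f_i$ are 4-cyclically monotone, and $\rho<2$.

By "the class" we mean the class of graphs named in the case at hand. It contains the graphs of $F$ and $N_{\mathcal W}$ and their translates. In every case $\rho<2$, and the graphs of the class satisfy (2.2) for some $\kappa$.

### 3.1. Construction of the Multipliers

We use vector sequences indexed by $\mathbb Z$, with

$$\langle y,u\rangle=\sum_k(y^k)^Tu^k,\qquad \hat u(\omega)=\sum_ku^ke^{-\mathrm ik\omega}.$$

The shift $(Su)^k=u^{k+1}$ has the symbol $z=e^{\mathrm i\omega}$. A convolution operator and its symbol are denoted by the same letter. For a symbol $M$, define

$$g[M](\omega)=\frac{\operatorname{Im}\big(e^{\mathrm i\omega/2}M(\omega)\big)}{\sin(\omega/2)},\qquad 0<|\omega|\le\pi.$$

Call $(u,y)$ a *graph sequence* if $u$ is absolutely summable, $y$ is bounded, and all pairs $(u^k,y^k)$ lie, together with $(0,0)$, in one graph of the class. For such a sequence put

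$$\mathcal D(u,y)=\sum_k\big[(y^k)^Tu^k+(y^k-y^{k-1})^T(u^k-u^{k-1})\big].$$

Every term of this sum is nonnegative.

**Definition 3.1.** An *admissible multiplier* is an operator

$$M=\pi_0I+\sum_{j\ne0}\pi_j(I-S^j),\qquad \pi_0>0,\quad\pi_j\ge0,\quad\sum_j\pi_j<\infty,\tag{3.1}$$

with the following two properties.

(M1) There is $\tau>0$ such that $\langle y,Mu\rangle\ge\tau\mathcal D(u,y)$ for all graph sequences.

(M2) The function $g=g[M]$ is bounded and nonnegative, and it is bounded away from zero for $|\omega|\ge\pi/2$. It vanishes for $|\omega|\le\omega_1$, where $2\sin(\omega_1/2)>\sqrt\rho$.

By reversing time, (M1) also holds for the adjoint $M^*$.

**Lemma 3.2.** *There is an absolute constant $c_0\in(0,1)$ such that case (a) has an admissible multiplier depending only on $\kappa$.*

*Proof.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $0<\varepsilon\le1/2$, put

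$$a_j=\frac{\varepsilon}{1+\varepsilon^2j^2},\qquad a(\omega)=1+\sum_{j\neq0}a_j(1-\cos j\omega),\qquad t(\omega)=\chi(\omega/\varepsilon)\tan\frac\omega2 .$$

Let $M=a\,(1-\mathrm it)$. Then $g[M]=(1-\chi(\omega/\varepsilon))\,a$. Thus (M2) holds with $\omega_1=\varepsilon$ whenever $\rho\le\varepsilon^2/2$.

We have $\int|t|=O(\varepsilon^2)$ and $\int|t''|=O(1)$. The $j$th Fourier coefficient of $t$ is therefore $O(\min\{\varepsilon^2,j^{-2}\})=O(\varepsilon a_j)$. Also $\sum_ja_j\le4$. Moreover, $\sum_la_la_{j-l}\le32a_j$, because one of $|l|$ and $|j-l|$ is at least $|j|/2$. It follows that

$$-\mathrm i\,ta=\sum_jb_jz^j,\qquad b_{-j}=-b_j\in\mathbb R,\qquad |b_j|\le C_1\varepsilon a_j,$$

with an absolute constant $C_1\ge1$. Choose $\varepsilon=1/(8C_1\kappa)$. Then

$$M=1+\sum_{j\ne0}(a_j-b_j)(1-z^j)$$

has the form (3.1).

For a graph sequence, let $s=\langle y,u\rangle$ and $D(j)=\langle y-S^jy,\,u-S^ju\rangle$. Apply (2.2) to the points with indices $k$ and $k+j$ and to the origin. Summation over $k$ gives

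$$|\langle y,S^ju\rangle-\langle y,S^{-j}u\rangle|\le\kappa(D(j)+2s).$$

Consequently

$$\langle y,Mu\rangle\ge s+\frac12\sum_{j\ne0}a_jD(j)-\frac\kappa2\sum_{j\neq0}|b_j|(D(j)+2s)\ge\frac s2+\frac{a_1}2D(1).$$

This is (M1), and we may take $c_0=1/(128C_1^2)$. $\square$

The exact thresholds require a construction with no loss. It uses a cosine series with alternating signs, a device familiar from proofs of Bernstein's inequality [14, Chapter 11].

**Lemma 3.3.** *Cases (b) and (c) have admissible multipliers. They depend only on $(L,\rho)$ in case (b) and on $\rho$ in case (c).*

*Proof.* In case (b) let $\sigma=\sigma_L$. In case (c) let $L=2$ and $\sigma=1$. In both cases the graphs of the class are $\sigma$-angle-bounded, and $\rho<4\sin^2(\omega_0/2)$ for $\omega_0=\pi/L$. Choose $\omega_1\in(0,\omega_0)$ with $2\sin(\omega_1/2)>\sqrt\rho$.

*Step 1: elementary multipliers.* For an integer $s\ge2$, define

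$$M_s=\begin{cases}3-z^{s-1}-z^{-s-1}-z^2+2(\sigma-1)(1-\cos2\omega)&\text{in case (b)},\\ 4-z^{s-1}-z^{-s-1}-2z&\text{in case (c)}.\end{cases}$$

Then $\langle y,M_su\rangle\ge0$ for every graph sequence. In case (b), this is the sum over $k$ of (2.4) for the indices $(k,\,k+s-1,\,k-2)$. In case (c), it is the sum of the cyclic inequalities for $(k,\,k+s-1,\,k-2,\,k-1)$. By monotonicity, the symbols $1-\cos s\omega$ also give nonnegative pairings.

Next put $d(\omega)=(\sigma+1)(1-\cos\omega)$ and

$$M_*=1+z^{-1}+2d=2+(\sigma+1)(1-z)+\sigma(1-z^{-1}).$$

Apply (2.3) to the points $(u^k,y^k)$, $(0,0)$ and $(u^{k-1},y^{k-1})$. It gives

$$-(y^k)^Tu^{k-1}\le\sigma(y^k-y^{k-1})^T(u^k-u^{k-1}).$$

Hence $\langle y,M_*u\rangle\ge\mathcal D(u,y)$.

For a real function $a$ we have $g[a]=a$ and $g[z^{-1}a]=-a$. Also $g[z]=1+2\cos\omega$ and $g[z^2]=1+2\cos\omega+2\cos2\omega$. These formulas give

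$$g[M_*]=2d,\qquad g[M_s]=2(\cos s\omega-h),\tag{3.2}$$

where

$$h(\omega)=\begin{cases}\cos\omega-\sigma(1-\cos2\omega)&\text{in case (b)},\\2\cos\omega-1&\text{in case (c)}.\end{cases}$$

In case (b), $h+1=(1+\cos\omega)(1-4\sigma\sin^2(\omega/2))$. Thus in both cases

$$h(0)=1,\qquad h(\omega_0)=-1,\qquad h\le-1\ \text{ on }[\omega_0,\pi].\tag{3.3}$$

*Step 2: the weights.* Choose a smooth even function $\chi$ with values in $[0,1]$ that equals $1$ on $[-\omega_1,\omega_1]$ and has compact support in $(-\omega_0,\omega_0)$. For $\tau>0$, expand

$$h-\tau\chi d=\alpha_0+\sum_{n\ge1}(-1)^{n+1}\alpha_n\cos nL\omega\qquad(|\omega|\le\omega_0).\tag{3.4}$$

For $0<j<L$, the function $\cos j\omega$ contributes

$$\frac{2L}{\pi}\cdot\frac{j\sin(j\pi/L)}{n^2L^2-j^2}$$

to $\alpha_n$. Up to a constant, $h$ is a positive combination of such functions. Its contribution to $\alpha_n$ is therefore between two positive multiples of $n^{-2}$. The contribution of $\chi d$ is $O(n^{-2})$. We can thus fix $\tau>0$ so small that $\alpha_n\ge0$ for every $n\ge1$.

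The series (3.4) converges absolutely. Subtracting its values at $0$ and $\omega_0$ and using (3.3), we obtain

$$\sum_{n\text{ odd}}\alpha_n=1.\tag{3.5}$$

*Step 3: the multiplier.* With $n\ge1$ in all sums, define

$$M=\sum_{n\text{ odd}}\alpha_nM_{nL}+2\sum_{n\text{ even}}\alpha_n(1-\cos nL\omega)+\tau M_*.$$

This has the form (3.1) with $\pi_0=2\tau$, and it satisfies (M1) by Step 1. By (3.2) and (3.5),

$$g[M]=2(R-h+\tau d),\qquad R=\sum_{n\text{ odd}}\alpha_n\cos nL\omega+\sum_{n\text{ even}}\alpha_n(1-\cos nL\omega).$$

The function $R$ has the same nonconstant terms as the series (3.4), and both equal $1$ at $\omega=0$. Hence $g[M]=2\tau(1-\chi)d$ for $|\omega|\le\omega_0$. For $|\omega|\ge\omega_0$, (3.5) and (3.3) give $R\ge-1\ge h$, so that $g[M]\ge2\tau d$. This proves (M2). $\square$

### 3.2. The Basic Estimates and the Main Theorem

Fix the multiplier $M$ constructed above, and write $g=g[M]$. From now on $C$ denotes constants that depend only on $\kappa$ in case (a), on $(L,\rho)$ in case (b), and on $\rho$ in case (c). Put

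$$[u]^2=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\|\hat u(\omega)\|^2\,d\omega .$$

**Lemma 3.4.** *Let $(u,\nu)$ and $(u,\varphi)$ be graph sequences, and put*

$$e^k=G^Tu^k-Gu^{k-1}+\nu^k+\varphi^{k-\delta}.$$

*If $\delta=1$, assume also that $\|\varphi^k\|^2\le\ell\,(\varphi^k)^Tu^k$ for all $k$, where $\ell\in(0,1]$ is a sufficiently small constant. Then*

$$[u]^2+\mathcal D(u,\nu)+\mathcal D(u,\varphi)\le C\langle e,Mu\rangle.\tag{3.6}$$

*Proof.* The operator $P=G^T-GS^{-1}$ has the symbol

$$P(\omega)=\mathrm ie^{-\mathrm i\omega/2}\Big(2\sin\frac\omega2\,I+Y(\omega)\Big),\qquad Y(\omega)=\begin{pmatrix}0&\mathrm ie^{-\mathrm i\omega/2}A^T\\-\mathrm ie^{\mathrm i\omega/2}A&0\end{pmatrix}.$$

The matrix $Y(\omega)$ is Hermitian and has norm $\sqrt\rho$. The Hermitian part of $\overline{M(\omega)}P(\omega)$ is therefore

$$g(\omega)\sin\frac\omega2\Big(2\sin\frac\omega2\,I+Y(\omega)\Big).$$

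By (M2) and Parseval's identity,

$$\langle Pu,Mu\rangle\ge c_1[u]^2,\qquad c_1=\sin\frac{\omega_1}2\Big(2\sin\frac{\omega_1}2-\sqrt\rho\Big)>0.$$

In case (a) we replace $\rho$ in $c_1$ by its upper bound $c_0/\kappa^2$. For $\delta=0$, the assertion now follows from (M1).

Let $\delta=1$. The symbol of $SM-M^*$ is $2\mathrm ie^{\mathrm i\omega/2}g(\omega)\sin(\omega/2)$. Hence

$$\begin{aligned}\langle S^{-1}\varphi,Mu\rangle&\ge\langle\varphi,M^*u\rangle-2\|g\|_\infty^{1/2}\langle\varphi,\varphi\rangle^{1/2}[u]\\&\ge\Big(\tau-\frac{2\ell\|g\|_\infty}{c_1}\Big)\mathcal D(u,\varphi)-\frac{c_1}2[u]^2.\end{aligned}$$

It suffices to take $\ell\le\tau c_1/(4\|g\|_\infty)$. $\square$

The quantity $[u]$ does not see low frequencies. The next lemma shows that it still controls the last point of a sequence that is continued suitably.

**Lemma 3.5.** *If $v$ is absolutely summable and $(Mv)^k=0$ for all $k>K$, then*

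$$\|v^K\|\le C[v]+\tfrac12\sup_k\|v^k\|.$$

*Proof.* We may take $K=0$. Put $\zeta=Mv$ and $\Pi=\sum_j\pi_j$. Then $\sup_k\|\zeta^k\|\le2\Pi\sup_k\|v^k\|$. Since $\pi_0>0$, a Neumann series shows that $M^{-1}$ is a convolution with a summable kernel. Thus

$$v^0=\sum_{j\ge0}\gamma_j\zeta^{-j},$$

where $(\gamma_j)$ is summable and depends only on $M$.

For a smooth complex function $\chi$ with compact support in $(\pi/2,\pi)$, put $\chi_j=\frac1{2\pi}\int\chi(\omega)e^{\mathrm ij\omega}d\omega$. We claim that the sequences $(\chi_j)_{j\ge0}$ are dense in $\ell^1$.

Suppose that a bounded sequence $(a_j)_{j\ge0}$ annihilates all of them. Let $\eta$ be smooth and supported in a small neighbourhood of $0$, and define $\eta_j$ in the same way. Taking $\chi=\eta(\cdot-t)$ shows that $\sum_{j\ge0}a_j\eta_je^{\mathrm ijt}=0$ for all $t$ in an interval. This sum is the boundary value of a function holomorphic in the unit disc and continuous on its closure. Since it vanishes on an arc, it vanishes identically. For each $j$ we can choose $\eta$ with $\eta_j\neq0$, so every $a_j$ is zero. The claim follows from the Hahn–Banach theorem.

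Now fix $\chi$ with $\sum_{j\ge0}|\chi_j-\gamma_j|\le1/(4\Pi)$. Since $\zeta^k=0$ for $k>0$,

$$\Big\|\sum_{j\ge0}\chi_j\zeta^{-j}\Big\|=\Big\|\frac1{2\pi}\int\chi(\omega)M(\omega)\hat v(\omega)\,d\omega\Big\|\le C[v].$$

The last inequality holds because $g$ is bounded away from zero on the support of $\chi$. The sum on the left differs from $v^0$ by at most $\frac12\sup_k\|v^k\|$. $\square$

We can now prove the main result.

**Theorem 3.6.** *Let Assumptions A and B hold. There is a constant $C$, depending only on $\kappa$ in case (a), on $(L,\rho)$ in case (b) and on $\rho$ in case (c), with the following property. Let $\{w^k\}$ be generated by the exact method, or by the inexact method with (2.8) and $\beta_i\ge C\ell_i$ for all $i$. Then, for every $w^*\in\mathcal W^*$:*

(i) *$\|w^k-w^*\|_H\le C\|w^0-w^*\|_H$ for all $k$.*

(ii) *For all $w\in\mathcal W$ and $K\ge1$,*

$$(\bar w^K-w)^TQ(w)\le\frac CK\big(\|w^0-w^*\|_H^2+\|w-w^*\|_H^2\big).$$

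(iii) *$\sum_{k\ge1}(x^k-x^*)^T(f(x^k)-f(x^*))\le C\|w^0-w^*\|_H^2$. In particular, $x_i^k\to x_i^*$ for every block whose operator is strictly monotone.*

(iv) *The sequence $\{\bar w^K\}$ converges to a point of $\mathcal W^*$.*

*Proof.* We use the notation of Remarks 2.4 and 2.5. When $\delta=1$, the condition on $\beta_i$ supplies the extra hypothesis of Lemma 3.4. It also gives $\|\varphi^k\|\le\|u^k\|$.

*Proof of (i).* Take $p=w^*$ and $r=0$. Fix $K\ge1$ and put $B_K=\max_{1\le k\le K}\|u^k\|$. Define $v^k=0$ for $k\le0$ and $v^k=u^k$ for $1\le k\le K$. For $k>K$ we require $(Mv)^k=0$, that is,

$$v^k=\frac1\Pi\sum_{j\ne0}\pi_jv^{k+j}\qquad(k>K).$$

The right side is a contraction of $(v^k)_{k>K}$ in $\ell^1$, with factor $1-\pi_0/\Pi$. It preserves sequences with values in

$$(\mathcal W-p)\cap\{v:\|v\|\le B_K\},$$

because this set is closed, convex and contains $0$. So there is an absolutely summable solution with values in that set.

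Put $\tilde\varphi^k=F(p+v^k)-F(p)$. Let $\tilde\nu^k$ be $0$ for $k\le0$, $\nu^k$ for $1\le k\le K$, and $-q$ for $k>K$. Every normal cone contains $0$, so $(v,\tilde\nu)$ and $(v,\tilde\varphi)$ are graph sequences.

By (2.9), the associated sequence $e$ vanishes for $k\le K$, except that $e^1=Gu^0-\delta\varphi^0$. For $k>K$ we have $(Mv)^k=0$. Lemma 3.4 therefore gives $[v]^2\le C\|u^0\|B_K$. By Lemma 3.5,

$$\|u^K\|\le C\big(\|u^0\|B_K\big)^{1/2}+\tfrac12B_K.$$

This holds for every $K$, and the right side is nondecreasing in $K$. It therefore also bounds $B_K$, which proves (i).

*An estimate on intervals.* Take any reference pair and put $B=\sup_{k\ge0}\|u^k\|$, which is finite by (i). For $1\le k_1\le k_2$, let $v,\tilde\nu,\tilde\varphi$ equal $u,\nu,\varphi$ on $[k_1,k_2]$ and vanish elsewhere. The associated sequence $e$ equals $-r$ on $[k_1,k_2]$ and $0$ elsewhere, apart from two additional terms:

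$$Gu^{k_1-1}-\delta\varphi^{k_1-1}\ \text{ at }k=k_1,\qquad -Gu^{k_2}+\delta\varphi^{k_2}\ \text{ at }k=k_2+1.$$

Both have norm at most $CB$. Lemma 3.4 yields

$$\frac1C\big(\mathcal D(v,\tilde\nu)+\mathcal D(v,\tilde\varphi)\big)+\sum_{k=k_1}^{k_2}r^T(Mv)^k\le CB^2.\tag{3.7}$$

*Proof of (ii).* Take $p=w$ and $q=0$. Put $t_k=r^Tu^k=(w^k-w)^TQ(w)$. Choose a subinterval $[k_1,k_2]$ of $[1,K]$ on which the sum of the $t_k$ is largest. We may assume that this sum is positive. By maximality, the sum over each initial or final segment of $[k_1,k_2]$ is nonnegative.

For $j\ne0$, the quantity $\sum_{k=k_1}^{k_2}r^T(v^k-v^{k+j})$ is a sum of this kind. By (3.1) and (3.7),

$$\pi_0\sum_{k=1}^Kt_k\le\pi_0\sum_{k=k_1}^{k_2}t_k\le CB^2.$$

Since $B\le C\|w^0-w^*\|+\|w-w^*\|$, assertion (ii) follows.

*Proof of (iii).* Let $p$ be any solution and take $r=0$. For $y=\nu$ or $y=\varphi$, put

$$s_k=(y^k)^Tu^k,\qquad D_k=(y^k-y^{k-1})^T(u^k-u^{k-1}).$$

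Taking $k_1=1$ and $k_2\to\infty$ in (3.7) gives

$$\sum_{k\ge1}s_k+\sum_{k\ge2}D_k\le C\|u^0\|^2.\tag{3.8}$$

For $y=\varphi$ this contains the inequality in (iii). By continuity, every cluster point $x_i$ of the bounded sequence $\{x_i^k\}$ satisfies $(x_i-x_i^*)^T(f_i(x_i)-f_i(x_i^*))=0$. This proves the second statement.

*Proof of (iv).* Keep the notation of the preceding step. We have

$$(y^k)^Tu^{k-1}+(y^{k-1})^Tu^k=s_k+s_{k-1}-D_k,$$

and, by (2.2),

$$|(y^k)^Tu^{k-1}-(y^{k-1})^Tu^k|\le\kappa(s_k+s_{k-1}+D_k).$$

By (3.8), both cross terms are absolutely summable.

The quadratic form $E(u)=u^TGu$ is positive definite because $\rho<4$. Multiplying (2.9) by $u^k+u^{k-1}$ gives

$$E(u^k)-E(u^{k-1})=-(\nu^k+\varphi^{k-\delta})^T(u^k+u^{k-1}).$$

The right side is absolutely summable. Hence $E(w^k-p)$ converges for every $p\in\mathcal W^*$.

We finish with the usual ergodic argument (cf. [15]). By (ii) and Minty's lemma, every cluster point of the bounded sequence $\{\bar w^K\}$ is a solution. Let $p$ and $p'$ be two cluster points. The function $w\mapsto E(w-p)-E(w-p')$ is affine and converges along $\{w^k\}$, so it converges along the averages. Its values at $p$ and $p'$ are therefore equal. This means $E(p-p')=0$, and so $p=p'$. $\square$

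**Corollary 3.7.** *Under Assumption A, the conclusions of Theorem 3.6 hold in each of the following situations, with the same proviso for the inexact method.*

(1) *Each $f_i$ is $C^1$ with angle at most $\psi<\pi/2$, and $\rho\le c\cos^2\psi$, where $c=c_0/C_0^2$.*

(2) *Each $f_i$ is $\sigma$-angle-bounded with $\sigma\ge1$, and $\rho<(\sqrt\sigma+1/\pi)^{-2}$.*

*Proof.* Statement (1) follows from Lemma 2.3. For (2), regard $L$ as a real variable and put $t=\pi/2L$. The derivative of $\sqrt{\sigma_L}$ with respect to $L$ is

$$\frac{t^2\cos t}{\pi\sin^2t}\le\frac1\pi .$$

The least integer $L\ge3$ with $\sigma_L\ge\sigma$ therefore satisfies $\sqrt{\sigma_L}\le\sqrt\sigma+1/\pi$, and case (b) applies. $\square$

*Remark 3.8.* Summing (2.6) gives $A\bar x^K-b\ge\mu(\lambda^0-\lambda^K)/K$, with equality when $\Lambda=\mathbb R^m$. By Theorem 3.6(i), the violation of the coupling constraints is also $O(1/K)$.

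## 4. Examples of Instability

This section shows that the restrictions on $\rho$ are necessary. The obstruction is present for every smooth operator, with a single block and equality constraints. Taking $\beta$ large does not remove it.

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$ and monotone, and let $\bar\rho>4\cos^2\psi(f)$. Fix $\mu>0$ and either version of the method. For every sufficiently large $\beta$, there are an invertible matrix $A$ and a vector $b$ such that, with $\mathcal X=\Lambda=\mathbb R^n$, the coupling number is at most $\bar\rho$ and the unique solution of (2.1) is a Lyapunov unstable fixed point. If $f$ is affine, then the iterates and their averages are unbounded for some $w^0$.*

*Proof.* Given a point $x^*$ and an invertible $A$, take $b=Ax^*$. The unique solution is then $(x^*,A^{-T}f(x^*))$. Put $J=f'(x^*)$ and $Z=A^TA/(\beta\mu)$, so that $\rho=\|Z\|$. Every symmetric positive definite $Z$ arises in this way.

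The iteration map is $C^1$. Eliminating the multiplier shows that a number $z\neq0,1$ is an eigenvalue of its derivative at the solution if, for some complex $v\ne0$,

$$Zv=\xi(z),\qquad \xi(z):=(2-z-z^{-1})v-\beta^{-1}z^{-\delta}(z-1)Jv.\tag{4.1}$$

It suffices to achieve (4.1) with $|z|>1$. Such an eigenvalue implies instability. In the affine case it also gives a real orbit whose terms and partial sums grow exponentially.

Suppose first that $\psi(f)=0$. Take $Z=\bar\rho I$, and let $v$ be an eigenvector of $J$. As $\beta\to\infty$, the resulting scalar equation tends to $2-z-z^{-1}=\bar\rho>4$, which has a root $z<-1$. The assertion follows from the continuity of the roots.

Now let $\psi(f)>0$. Choose $\psi_0\in(0,\psi(f))$ with $4\cos^2\psi_0<\bar\rho$. Choose $x^*$ and a complex unit vector $v$ such that $v^*Jv\ne0$ and

$$\arg(v^*Jv)=(-1)^\delta\psi_1,\qquad \psi_0<\psi_1\le\pi/2.$$

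The sign can be arranged by conjugating $v$. Put $\omega=\pi-2\psi_0$ and $z=e^{\varepsilon+\mathrm i\omega}$. Then

$$\operatorname{Im}v^*\xi(z)=-2\sinh\varepsilon\,\sin\omega-\beta^{-1}\operatorname{Im}\big[z^{-\delta}(z-1)\,v^*Jv\big].$$

At $\varepsilon=0$, the bracket has argument $\pi-\psi_0+\psi_1$ if $\delta=0$, and $\psi_0-\psi_1$ if $\delta=1$. Its imaginary part is negative in both cases. Thus $\operatorname{Im}v^*\xi(z)$ is positive at $\varepsilon=0$. It is negative at $\varepsilon=C'/\beta$ for a suitable $C'$ and all large $\beta$. Choose $\varepsilon\in(0,C'/\beta)$ at which it vanishes. Then

$$\xi(z)=4\cos^2\psi_0\,v+\xi',\qquad \xi'=O(1/\beta),\qquad\operatorname{Im}v^*\xi'=0.$$

Let $V=(\operatorname{Re}v,\operatorname{Im}v)$ and $U=(\operatorname{Re}\xi',\operatorname{Im}\xi')$. The matrix $V$ has rank two because $v^*Jv$ is not real. The matrix $V^TU$ is symmetric because $\operatorname{Im}v^*\xi'=0$. With $V^+=(V^TV)^{-1}V^T$, the matrix

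$$Z_1=UV^++(UV^+)^T-(V^+)^TV^TUV^+$$

is real and symmetric, is $O(1/\beta)$, and satisfies $Z_1v=\xi'$. For large $\beta$, the matrix $Z=4\cos^2\psi_0\,I+Z_1$ is positive definite, has norm below $\bar\rho$, and satisfies (4.1). $\square$

For a $C^1$ monotone map $f$ on $\mathbb R^n$, let $\rho^*(f)$ be the supremum of the numbers $\bar\rho\ge0$ with the following property. For all $\mathcal X,A,b,\Lambda,\beta,\mu$ with coupling number at most $\bar\rho$, every solution of the one-block problem with operator $f$ is a Lyapunov stable fixed point of the exact method. Corollary 3.7 and Theorem 4.1 give the characterization announced in the introduction.

**Corollary 4.2.** *There is an absolute constant $c>0$ such that every $C^1$ monotone map $f$ on $\mathbb R^n$ satisfies*

$$c\cos^2\psi(f)\le\rho^*(f)\le4\cos^2\psi(f).$$

*In particular, $\rho^*(f)>0$ if and only if $\psi(f)<\pi/2$.*

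**Corollary 4.3.** *The bounds on $\rho$ in cases (b) and (c) of Assumption B cannot be increased. More generally, for $\sigma\ge1$, no bound above $1/\sigma$ guarantees bounded iterates for all $\sigma$-angle-bounded operators. No positive bound does so for all monotone operators.*

*Proof.* Let $f$ be the rotation of $\mathbb R^2$ through $\psi\in(0,\pi/2]$. Its angle is $\psi$. By Theorem 4.1, every bound above $4\cos^2\psi$ admits unbounded iterates.

For $\psi<\pi/2$, Lemma 2.2(3) shows that $f$ is $\sigma$-angle-bounded with $1/\sigma=4\cos^2\psi$.

For $\psi=\pi/4$, the map $f$ is 4-cyclically monotone, as observed by Asplund (see [16]). Indeed, the discrete Fourier transform reduces the cyclic inequality to

$$\operatorname{Re}\big(e^{\mathrm i\pi/4}(1-\mathrm i^j)\big)\ge0,\qquad j=0,1,2,3.$$

Here $4\cos^2\psi=2$. The choice $\psi=\pi/2$ gives the last statement. $\square$

*Remark 4.4.* The safe parameter of [1, Lemma 2.9] is

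$$\mu=\sum_{j=1}^N\frac{\|A_jA_j^T\|}{2\beta_j}+\eta,\qquad\eta>0.$$

It implies $\rho<2$. With this value held fixed, averaging can replace the correction in the exact method whenever the operators are 4-cyclically monotone. This includes gradients of convex functions. The same value does not suffice for 3-cyclically monotone operators, since for $N=1$ it allows every $\rho\in(0,2)$. Twice that value does suffice.

## 5. Conclusions

For $C^1$ monotone operators on the whole space, the exact uncorrected method is stable under all sufficiently weak couplings precisely when the Jacobians stay in a sector of half-angle $\psi<\pi/2$. The admissible coupling number is then of order $\cos^2\psi$, and for $\rho\le c\cos^2\psi$ the averages converge with an $O(1/K)$ gap. For 3-cyclically monotone, 4-cyclically monotone and $\sigma_L$-angle-bounded operators, the threshold is known exactly. The constants in the convergence estimates depend neither on the dimensions nor on the number of blocks.

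The results concern fixed parameters, whereas [1] also adjusts them during the computation. The unaveraged sequence $\{w^k\}$ need not converge [3, 4]. We have not settled the behaviour at the thresholds themselves, nor whether $1/\sigma$ is the exact threshold when $\sigma$ lies between consecutive values $\sigma_L$.
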